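\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hX}{X^{\#}}
\newcommand{\bx}{\bar{x}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\LA}{\widehat{\Pi}_{\mathrm{LA}}}
\newcommand{\ML}{\widehat{\Pi}_{\mathrm{MLE}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Spurious dynamics in maximum likelihood matching\\ of VAR time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the correlated VAR model of Araya and Tyagi, one observes a vector autoregression with system matrix $A^*$, together with a copy that has been perturbed at noise level $\sigma$ and shuffled in time. The maximum likelihood estimator (MLE) fits the permutation and the system matrix jointly. We ask what dynamics it learns, and answer this for every stable $A^*$, every fixed dimension and every fixed $\sigma>0$.

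The unshuffled series alone gives a consistent estimate of $A^*$. The MLE, in contrast, is consistent if and only if $A^*=0$ and $\sigma^2\le 3$. For white noise and $\sigma^2>3$, it approaches the set of orthogonal matrices scaled by $\alpha$, where $\sigma^2=3(1-\alpha^2)^2(1-4\alpha^2)^{-3/2}$. If $\sigma$ is estimated too, then all the estimated eigenvalues approach the unit circle and the estimated noise level tends to zero, whatever the truth. These results rest on an exact asymptotic solution of the underlying quadratic assignment problem, which is attained by one linear filter followed by one linear assignment. We also show that plain linear assignment leads to a consistent estimate of $A^*$. It is asymptotically the best reordering in squared error, whereas the MLE is strictly worse for every $A^*\neq0$, even when it is given $A^*$.
\end{abstract}

\tableofcontents

\section{Introduction}
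We consider the problem of learning linear dynamics from two correlated time series, one of which has lost its time stamps. Let $X,\hX\in\R^{d\times T}$ hold the two series, with the columns of $X$ in their true order. Araya and Tyagi \cite{AT} introduced a model for such data, extending the planted matching model of \cite{KNW} from independent points to vector autoregressions (VAR). They derived the joint MLE of the hidden permutation and the system matrix, and proposed heuristics for computing it. Their theoretical guarantees concern a simpler estimator, linear assignment (LA), which ignores the dynamics. Their open questions concern the recovery of the permutation. Our subject is the other output of the MLE, the estimated system matrix.

\paragraph{Motivation for studying the estimated dynamics.}
At first sight there is little to ask. Least squares on $X$ alone is consistent, and the MLE only adds correctly modelled data. There are nevertheless two reasons to look closer.
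\begin{itemize}
\item \textbf{Analysis after matching.} Time stamps are usually restored so that the series can be analysed afterwards. If the order was selected to fit a dynamical model, the restored series may display dynamics created by that selection.
\item \textbf{The choice of estimator.} In the experiments of \cite{AT}, LA is often at least as good as the methods based on the likelihood. Those methods solve relaxations, so the experiments cannot tell whether the exact MLE would do better.
\end{itemize}

\subsection{The correlated VAR model}
Let $(\xi_t)_{t\in\mathbb Z}$ be i.i.d.\ $\mathcal N(0,I_d)$, and set
\[
x_0=0,\qquad x_t=A^*x_{t-1}+\xi_t\quad(t\ge1).
\]
Let $(\tilde x_t)$ be an independent copy of $(x_t)$. In the \textbf{CVAR} model of \cite{AT}, we observe $(x_t)_{t\in[T]}$ and $(x^\#_t)_{t\in[T]}$, where
\[
x'_t=x_t+\sigma\tilde x_t,\qquad x^\#_t=x'_{\pi^*(t)},
\]
and $\pi^*$ is an unknown permutation of $[T]$. The corresponding $d\times T$ matrices are $X,\tilde X,X',\hX$.

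Throughout, $d$, $\sigma>0$ and $A^*$ are fixed, the spectral radius of $A^*$ is less than one, and $T\to\infty$. We write
\[
s:=\sqrt{1+\sigma^2},\qquad \bx_t:=\sum_{k\ge0}(A^*)^k\xi_{t-k},\qquad \Sigma:=\Cov(\bx_0).
\]
Thus $\bx$ is the stationary version of $x$, and $\Sigma=A^*\Sigma {A^*}^\top+I_d$.

\subsection{Contributions}
\begin{enumerate}
\item For every candidate matrix $A$, we find the limiting value of the quadratic assignment problem (QAP) that defines the MLE. If $A$ has no eigenvalue of modulus one, every near-optimal reordering of $\hX$ is close to one explicit linear filter of $X$ (Theorem~\ref{thm:qap}). This gives a polynomial-time algorithm that solves the normalized QAP up to $o(1)$ (Section~\ref{sec:alg}).
\item We determine exactly when the MLE of $A^*$ is consistent. For known $\sigma$, it is inconsistent for all $A^*\ne0$, and for $A^*=0$ it has a phase transition at $\sigma^2=3$ in every dimension (Theorem~\ref{thm:known}). For unknown $\sigma$, it always produces $d$ spurious unit roots in the limit (Theorem~\ref{thm:unknown}).
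\item We show that LA is asymptotically optimal in squared error among all estimators of the permutation, and that it does not distort the dynamics. The MLE has neither property when $A^*\neq 0$ (Theorem~\ref{thm:LA}).
\end{enumerate}

\subsection{Related work}
\paragraph{Matching point clouds and time series.}
For independent points, recovery of the permutation is studied in \cite{KNW,WWXY,SO}, and more recently in \cite{FWY,WYFM}. For the \textbf{CVAR} model, \cite{AT} bounds the error of LA when $\|A^*\|_2<1$ and $\sigma$ decays polynomially in $T$. We know of no earlier theorem on the statistical behaviour of the joint MLE in this model.

\paragraph{Maximizing over nuisance parameters.}
It has been known since Neyman and Scott \cite{NS} that a growing number of nuisance parameters can make an MLE inconsistent. Likelihood inference with a hidden pairing goes back to the broken sample problem \cite{DG}. The closest precedent for our work is due to Abid, Poon and Zou \cite{APZ}, who computed the biased limit of least squares in one-dimensional shuffled regression; see also \cite{WBS}. A related effect for unknown shifts is known as ``Einstein from noise'' \cite{BHB}. In \cite{APZ}, the optimal permutation is found by sorting, and the bias comes from inflated variance. Here the permutation solves a QAP, and inflation alone is harmless (Theorem~\ref{thm:LA}). On the positive side, \cite{BCD} proves consistency of an MLE for dependent data when the same permutation is repeated over many blocks, and \cite{GWX} estimates a regression vector in a regime where matching is impossible.

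\paragraph{Gaussian transport and quadratic assignment.}
Our limiting problem is related to quadratic transport between Gaussian laws \cite{Gel} and between stationary processes \cite{GNS}, except that only the one-time marginal of the target is prescribed. Replacing a combinatorial constraint by a second-moment constraint, and then dualizing it, is the idea behind the spherical model \cite{BK} and the orthogonal relaxation of the QAP \cite{AW}. We show that it is asymptotically lossless here. Reordering data to follow a Gaussian series with a chosen spectrum is familiar from surrogate data methods \cite{The}.

\subsection{Notation}
The set of $T\times T$ permutation matrices is $\mathcal P_T$. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For $Z,Z'\in\R^{d\times T}$, let $|Z|_T:=\|Z\|_F/\sqrt T$ and $\langle Z,Z'\rangle_T:=\tr(Z^\top Z')/T$. The shift matrix $S$ acts by $[z_1\cdots z_T]S=[0\ z_1\cdots z_{T-1}]$.

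We write $M^\He$ for the conjugate transpose, and $\oint$ for $\frac1{2\pi}\int_{-\pi}^{\pi}\cdot\,d\omega$. A matrix function $\Psi(\omega)=\sum_{k\in\mathbb Z}\Psi_ke^{-ik\omega}$ with real summable coefficients acts on sequences as the filter $(\Psi z)_t=\sum_k\Psi_kz_{t-k}$. Spectral densities are normalized so that $\oint$ gives the covariance.

\section{The MLE and its limit}

\subsection{The estimators}
For $\Pi\in\mathcal P_T$ and $A\in\R^{d\times d}$, put
\[
W_\Pi:=\hX\Pi,\qquad U_\Pi:=W_\Pi-X,\qquad R_AZ:=Z-AZS .
\]
Here $W_\Pi$ is the reordered series, $U_\Pi$ is the noise it implies, and $R_A$ computes residuals. The family $\{W_\Pi\}$ does not depend on $\pi^*$. Under parameters $(A,\Pi)$ and noise level $\tau$, the matrices $R_AX$ and $\tau^{-1}R_AU_\Pi$ are independent and standard Gaussian. Hence, as in \cite[Section 2.1]{AT}, the negative log-likelihood is an increasing affine function of
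\[
\ell_T(A,\Pi,\tau):=|R_AX|_T^2+\tau^{-2}|R_AU_\Pi|_T^2+d\log\tau^2 .
\]
We consider the following estimators, with ties broken in any measurable way.
\begin{itemize}
\item For a given $A$, the permutation $\ML(A)$ solves the QAP
\begin{equation}\label{eq:qap}
\Phi_T(A):=\min_{\Pi\in\mathcal P_T}|R_AU_\Pi|_T^2 .
\end{equation}
The LA estimator is $\LA:=\ML(0)$.
\item For a given $\Pi$, the minimizer of $\ell_T(\cdot,\Pi,\sigma)$ is, almost surely for $T>d$,
\begin{equation}\label{eq:Aupdate}
\widehat A(\Pi)=\big[X(XS)^\top+\sigma^{-2}U_\Pi(U_\Pi S)^\top\big]\big[XS(XS)^\top+\sigma^{-2}U_\Pi S(U_\Pi S)^\top\big]^{-1}.
\end{equation}
\item The joint MLE $(\widehat A,\widehat\Pi)$ of \cite{AT} minimizes $\ell_T(\cdot,\cdot,\sigma)$.
\item When $\sigma$ is unknown, the MLE $(\check A,\check\Pi,\check\sigma)$ minimizes $\ell_T$ over all three arguments.
\end{itemize}
The question we address is the following.
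\begin{quotation}
\emph{``When the time order is fitted along with the dynamics, which dynamics does maximum likelihood find?''}
\end{quotation}

\subsection{The optimal reordering for a fixed \texorpdfstring{$A$}{A}}
A reordering of $\hX$ must keep its empirical distribution, which is close to $\mathcal N(0,s^2\Sigma)$. This turns out to be the only constraint that matters in the limit. Call a sequence $u=(u_t)_{t\in\mathbb Z}$ in $\R^d$ \emph{admissible} if $(\xi,u)$ is a centred stationary Gaussian process, possibly on a larger probability space, and
\[
\Cov(\bx_0+u_0)=s^2\Sigma .
\]
One example is $u=(s-1)\bx$. By the triangle inequality in $L^2$, every admissible $u$ satisfies
\begin{equation}\label{eq:Cbounds}
(s-1)^2\Sigma\preceq\Cov(u_0)\preceq(s+1)^2\Sigma .
\end{equation}
Define
\begin{equation}\label{eq:Phi}
\Phi(A):=\min_{u\text{ admissible}}\E\|u_1-Au_0\|_2^2 .
\end{equation}
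The minimum is attained. Indeed, the covariance functions of the admissible pairs $(\xi,u)$ are uniformly bounded and form a closed set under pointwise convergence, so this set is compact.

To compute $\Phi$, let
\[
L_A(\omega):=I_d-e^{-i\omega}A,\qquad K_A:=L_A^\He L_A,\qquad f:=K_{A^*}^{-1}.
\]
Then $f$ is the spectral density of $\bx$. We call $A$ \emph{hyperbolic} if it has no eigenvalue of modulus one. Let $\mathcal D_A$ be the set of real symmetric $\Lambda$ such that $\Lambda\prec K_A(\omega)$ for all $\omega$, and put
\[
D_A(\Lambda):=\sigma^2\tr(\Lambda\Sigma)-\oint\tr\big[\Lambda(K_A-\Lambda)^{-1}\Lambda f\big],\qquad\Lambda\in\mathcal D_A .
\]
The next lemma is proved in Appendix~\ref{app:dual}.

\begin{lemma}\label{lem:dual}
If $A$ is hyperbolic, then $D_A$ is strictly concave and has a unique maximizer $\Lambda_A\in\mathcal D_A$. The filtered series
\begin{equation}\label{eq:filter}
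v:=(K_A-\Lambda_A)^{-1}K_A\,\bx
\end{equation}
satisfies $\Cov(v_0)=s^2\Sigma$.
\end{lemma}

The filter in \eqref{eq:filter} is analytic in $\omega$, and is conjugated by $\omega\mapsto-\omega$. Its coefficients are therefore real and decay exponentially.

\begin{theorem}\label{thm:qap}
Almost surely, $\Phi_T\to\Phi$ uniformly on compact subsets of $\R^{d\times d}$. If $A$ is hyperbolic, the following also hold.
\begin{enumerate}[label=(\roman*)]
\item We have $\Phi(A)=D_A(\Lambda_A)$, and the unique minimizer in \eqref{eq:Phi} is $u=v-\bx$.
\item Let $V=[v_1\cdots v_T]$. There are constants $m_\pm>0$ such that, almost surely and uniformly in $\Pi\in\mathcal P_T$,
\[
m_-|W_\Pi-V|_T^2-o(1)\ \le\ |R_AU_\Pi|_T^2-\Phi(A)\ \le\ m_+|W_\Pi-V|_T^2+o(1).
\]
Moreover, $|W_{\ML(A)}-V|_T\to0$ almost surely.
\end{enumerate}
\end{theorem}

\subsection{MLE of \texorpdfstring{$A^*$}{A*} when \texorpdfstring{$\sigma$}{sigma} is known}
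Let $\mathcal M$ be the set of minimizers of
\[
\mathcal L(A):=\|(A-A^*)\Sigma^{1/2}\|_F^2+\sigma^{-2}\Phi(A).
\]
Our main result is the following.

\begin{theorem}\label{thm:known}
The set $\mathcal M$ is nonempty and compact, and $\dist(\widehat A,\mathcal M)\to0$ almost surely. Moreover:
\begin{enumerate}[label=(\roman*)]
\item If $A^*\ne0$, then $A^*\notin\mathcal M$ for every $\sigma>0$. In fact, $A^*$ is not even a local minimizer of $\mathcal L$.
\item If $A^*=0$ and $\sigma^2\le3$, then $\mathcal M=\{0\}$.
\item If $A^*=0$ and $\sigma^2>3$, then $\mathcal M=\{\alpha Q:\ Q^\top Q=I_d\}$, where $\alpha\in(0,\frac12)$ is the unique solution of
\begin{equation}\label{eq:alpha}
\sigma^2=\frac{3(1-\alpha^2)^2}{(1-4\alpha^2)^{3/2}} .
\end{equation}
\end{enumerate}
In particular, $\widehat A$ is consistent if and only if $A^*=0$ and $\sigma^2\le3$.
\end{theorem}

In case (iii), both series are i.i.d., and yet every singular value of $\widehat A$ tends to $\alpha$. By \eqref{eq:alpha}, $\alpha^2\sim(\sigma^2-3)/12$ at the transition, $\alpha\approx0.38$ at $\sigma^2=8$, and $\alpha\to\frac12$ as $\sigma\to\infty$.

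In one dimension we can also give the direction of the bias in case (i). The proof is in Appendix~\ref{app:scalar}.

\begin{proposition}\label{prop:scalar}
If $d=1$ and $A^*=a^*\in(0,1)$, then $\mathcal M\subset\big(a^*,\frac{1+a^*}2\big)$.
\end{proposition}

\begin{remark}[Where the bias comes from]
Every reordering of $\hX$ has more variance than $X$, and the excess must be placed at some frequencies. For $d=1$, the filter \eqref{eq:filter} has its largest gain where $K_A$ is smallest, that is, at the frequencies which the candidate $A$ predicts best. The update \eqref{eq:Aupdate} then treats this added power as evidence for stronger dynamics.
\end{remark}

\subsection{MLE of \texorpdfstring{$A^*$}{A*} when \texorpdfstring{$\sigma$}{sigma} is unknown}
The noise level is assumed known in \cite{AT} for convenience. Without this assumption, the MLE degenerates.

\begin{theorem}\label{thm:unknown}
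For every stable $A^*$ and every $\sigma>0$, almost surely,
\[
\check\sigma\to0\qquad\text{and}\qquad\check A\Sigma\check A^\top\to\Sigma .
\]
In particular, the moduli of all the eigenvalues of $\check A$ tend to one.
\end{theorem}

\subsection{Comparison with linear assignment}
We assess a reordering by its squared distance $|W_\Pi-X'|_T^2$ to the correctly ordered series.

\begin{theorem}\label{thm:LA}
Let $\pi^*$ be uniform and independent of $(X,\tilde X)$.
\begin{enumerate}[label=(\roman*)]
\item Let $\Pi=\Pi(X,\hX)\in\mathcal P_T$ be any estimator, possibly depending on $A^*$ and $\sigma$. Then
\[
|W_\Pi-X'|_T^2=2s(s-1)\tr\Sigma+s^{-1}|W_\Pi-sX|_T^2+o_{\mathbb P}(1).
\]
\item Almost surely, $|W_{\LA}-sX|_T\to0$ and $\widehat A(\LA)\to A^*$. In particular, LA attains the smallest possible limiting error.
\item If $A^*\neq0$, there is a constant $\varepsilon_0>0$ such that $\liminf_T|W_\Pi-sX|_T\ge\varepsilon_0$ almost surely, both for $\Pi=\ML(A^*)$ and for $\Pi=\widehat\Pi$. The same holds for $\Pi=\widehat\Pi$ if $A^*=0$ and $\sigma^2>3$.
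\end{enumerate}
\end{theorem}

\begin{remark}[Scope]
Our results concern the exact MLE at fixed noise. They do not cover the vanishing-noise regime of \cite[Theorem 1]{AT}, or the rounded convex relaxations used in the experiments of that paper.
\end{remark}

\section{Analysis of the quadratic assignment problem}

\subsection{Reordering one Gaussian sample into another}
We have $\bx_t-x_t=(A^*)^t\bx_0$, which is square summable in $t\ge1$, and the analogous statement holds for $\tilde x$. The ergodic theorem therefore gives, almost surely,
\begin{equation}\label{eq:lln}
\tfrac1TXX^\top\to\Sigma,\quad \tfrac1T\tilde X\tilde X^\top\to\Sigma,\quad \tfrac1TX(XS)^\top\to A^*\Sigma,\quad \tfrac1TW_\Pi W_\Pi^\top=\tfrac1TX'X'^\top\to s^2\Sigma .
\end{equation}
In particular, $|U_\Pi|_T=O(1)$ uniformly in $\Pi$. By the Borel--Cantelli lemma, any centred Gaussian sequence with bounded covariances satisfies
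\begin{equation}\label{eq:max}
\max_{|t|\le T+1}\|z_t\|_2^2=O(\log T)\quad\text{almost surely}.
\end{equation}

\begin{lemma}\label{lem:rearr}
Let $(z_t)$ be stationary and ergodic with $z_0\sim\mathcal N(0,s^2\Sigma)$, and let $Z=[z_1\cdots z_T]$. Then $\min_\Pi|W_\Pi-Z|_T\to0$ almost surely.
\end{lemma}
\begin{proof}
By the ergodic theorem, the empirical measures of the columns of $Z$ and of $X'$ both converge to $\mathcal N(0,s^2\Sigma)$, weakly and with their second moments. This is equivalent to convergence in the quadratic Wasserstein distance \cite[Theorem 6.9]{Vil}. By the Birkhoff--von Neumann theorem, the distance between the two empirical measures is $\min_\Pi|W_\Pi-Z|_T$.
\end{proof}

\subsection{Warm-up: the case \texorpdfstring{$A=0$}{A=0}}
Expanding the squares gives
\[
|W_\Pi-sX|_T^2=s|U_\Pi|_T^2-(s-1)|W_\Pi|_T^2+s(s-1)|X|_T^2 .
\]
The last two terms do not depend on $\Pi$. By \eqref{eq:lln}, almost surely and uniformly in $\Pi$,
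\begin{equation}\label{eq:warm}
|U_\Pi|_T^2=(s-1)^2\tr\Sigma+s^{-1}|W_\Pi-sX|_T^2+o(1).
\end{equation}
Since LA minimizes the left-hand side, Lemma~\ref{lem:rearr} with $z=s\bx$ yields
\begin{equation}\label{eq:LAlimit}
|W_{\LA}-sX|_T\to0\quad\text{almost surely}.
\end{equation}
For general $A$, we complete the square in the same way, using the invariant $\tr(\Lambda_AW_\Pi W_\Pi^\top)$ in place of $|W_\Pi|_T^2$.

\subsection{Proof of Theorem \ref{thm:qap}}
Fix a hyperbolic $A$, and write $K=K_A$ and $\Lambda=\Lambda_A$. Choose $m_\pm>0$ such that $m_-I_d\preceq K(\omega)-\Lambda\preceq m_+I_d$ for all $\omega$. Put
\[
u:=v-\bx=(K-\Lambda)^{-1}\Lambda\bx,\qquad e_t:=u_t-Au_{t-1}.
\]
By Lemma~\ref{lem:dual}, $u$ is admissible. It satisfies $Ku=\Lambda v$, which in the time domain reads
\begin{equation}\label{eq:EL}
e_t-A^\top e_{t+1}=\Lambda v_t .
\end{equation}

\paragraph{The limiting problem.}
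Let $u+\delta$ be any admissible sequence. Since $v_0+\delta_0$ and $v_0$ have the same covariance, $2\E[v_0^\top\Lambda\delta_0]=-\E[\delta_0^\top\Lambda\delta_0]$. By stationarity and \eqref{eq:EL},
\begin{align*}
\E\|e_1+\delta_1-A\delta_0\|_2^2
&=\E\|e_0\|_2^2+2\E[v_0^\top\Lambda\delta_0]+\E\|\delta_1-A\delta_0\|_2^2\\
&=\E\|e_0\|_2^2+\E\|\delta_1-A\delta_0\|_2^2-\E[\delta_0^\top\Lambda\delta_0].
\end{align*}
The last two terms together equal the trace of the integral of $K-\Lambda$ against the spectral measure of $\delta$. This is at least $m_-\E\|\delta_0\|_2^2$. Hence $u$ is the unique minimizer, and $\Phi(A)=\E\|e_0\|_2^2$. Using \eqref{eq:EL} once more,
\[
\E\|e_0\|_2^2=\E[u_0^\top\Lambda v_0]=\E[v_0^\top\Lambda v_0]-\E[\bx_0^\top\Lambda\bx_0]-\E[\bx_0^\top\Lambda u_0]=D_A(\Lambda).
\]
This proves (i).

\paragraph{The finite problem.}
Let $w_t$ denote the columns of $W_\Pi$. Now set $\delta_t:=w_t-v_t$ for $t\in[T]$, and $\delta_t:=0$ otherwise, so that $w_t-\bx_t=u_t+\delta_t$ on $[T]$. Replacing $x_t$ by $\bx_t$ changes $\|R_AU_\Pi\|_F^2$ by $O(\sqrt T)$. By \eqref{eq:max}, the boundary terms at $t=1$ and $t=T+1$ are $O(\log T)$. Thus, uniformly in $\Pi$,
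\begin{align*}
\|R_AU_\Pi\|_F^2&=\sum_{t=1}^{T+1}\|e_t+\delta_t-A\delta_{t-1}\|_2^2+o(T)\\
&=\sum_{t=1}^{T+1}\|e_t\|_2^2+2\sum_{t=1}^Tv_t^\top\Lambda\delta_t+\sum_{t\in\mathbb Z}\|\delta_t-A\delta_{t-1}\|_2^2+o(T)\\
&=\sum_{t=1}^{T+1}\|e_t\|_2^2+\tr\big[\Lambda(W_\Pi W_\Pi^\top-VV^\top)\big]+\sum_{t\in\mathbb Z}\big(\|\delta_t-A\delta_{t-1}\|_2^2-\delta_t^\top\Lambda\delta_t\big)+o(T),
\end{align*}
where the second line uses \eqref{eq:EL}. The sequences $e$ and $v$ are filters of $\xi$, hence ergodic. So the first term is $T\Phi(A)+o(T)$, and the second is $o(T)$ by \eqref{eq:lln} and Lemma~\ref{lem:dual}. By Parseval's identity, the third term is
\[
\oint\widehat\delta^{\,\He}(K-\Lambda)\widehat\delta,\qquad\text{where }\ \widehat\delta(\omega):=\sum_t\delta_te^{-it\omega}.
\]
It lies between $m_-\|W_\Pi-V\|_F^2$ and $m_+\|W_\Pi-V\|_F^2$. This proves the inequalities in (ii). Combining them with Lemma~\ref{lem:rearr} for $z=v$ gives $\Phi_T(A)\to\Phi(A)$ and $|W_{\ML(A)}-V|_T\to0$.

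\paragraph{Uniform convergence.}
The function $\sqrt{\Phi_T}$ is Lipschitz in the spectral norm, with constant $\max_\Pi|U_\Pi|_T=O(1)$. The function $\sqrt\Phi$ is Lipschitz by \eqref{eq:Cbounds}. Almost surely, $\Phi_T\to\Phi$ on a countable dense set of hyperbolic matrices, and hence uniformly on compact sets. \qed

\section{Analysis of the estimators}
We begin with the first assertion of Theorem~\ref{thm:known}. The function $\mathcal L$ is continuous and coercive, so $\mathcal M$ is nonempty and compact. The matrix $\widehat A$ minimizes $|R_AX|_T^2+\sigma^{-2}\Phi_T(A)$. By \eqref{eq:lln} and Theorem~\ref{thm:qap}, this function converges to $d+\mathcal L(A)$ uniformly on compact sets, almost surely. Comparison with $A=0$ gives $|R_{\widehat A}X|_T=O(1)$. Since $\frac1TXS(XS)^\top\to\Sigma\succ0$, the sequence $\widehat A$ is bounded, and all its limit points lie in $\mathcal M$. It remains to study $\mathcal M$.

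\subsection{Nonzero system matrices: proof of Theorem \ref{thm:known}(i)}
In this subsection $A=A^*$, and $\Lambda,u,v,e$ are as in the proof of Theorem~\ref{thm:qap}. Set
\[
B:=\E[e_1u_0^\top],\qquad C:=\Cov(u_0),\qquad\Omega:=\Cov(e_0).
\]
For the true noise, the residual is uncorrelated with the previous state. The next proposition shows that this always fails for the noise selected by the MLE.

\begin{proposition}\label{prop:B}
If $A^*\ne0$, then $B\ne0$.
\end{proposition}

Part (i) follows from this. Indeed, using $u$ as a competitor in \eqref{eq:Phi} gives
\[
\mathcal L(A^*+\varepsilon B)\le\mathcal L(A^*)-2\varepsilon\sigma^{-2}\|B\|_F^2+O(\varepsilon^2).
\]

\begin{proof}[Proof of Proposition \ref{prop:B}]
We assume that $B=0$ and deduce that $A=0$.

\emph{Step 1: $\Lambda\succeq0$.} Let $N:=\E[v_0u_0^\top]$. Multiply \eqref{eq:EL} at $t=0$ by $u_0^\top$ and take expectations. Since $u_0=e_0+Au_{-1}$, we get
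\[
\Lambda N=\Omega+BA^\top-A^\top B=\Omega .
\]
From $\Cov(v_0-u_0)=\Sigma$ we get $N+N^\top=\sigma^2\Sigma+C\succ0$. If $\Lambda p=\lambda p$ with $p\ne0$, then $\lambda\,p^\top Np=p^\top\Omega p\ge0$. Hence $\lambda\ge0$.

\emph{Step 2: the whitened multiplier is constant.} Write $L=L_A$, and define
\[
M(\omega):=L^{-\He}\Lambda L^{-1},\qquad P:=\oint M=\sum_{k\ge0}(A^\top)^k\Lambda A^k .
\]
We have $K-\Lambda=L^\He(I_d-M)L\succ0$. Together with Step~1, this shows that $M(\omega)$ and $P$ have their spectra in $[0,1)$. Since $\bx=L^{-1}\xi$,
\begin{equation}\label{eq:ev}
e=(I_d-M)^{-1}M\xi,\qquad u=L^{-1}e,\qquad v=L^{-1}(I_d-M)^{-1}\xi .
\end{equation}
Let $h(m):=m^2/(1-m)^2$, which is strictly increasing on $[0,1)$. By \eqref{eq:ev},
\[
\Omega=\oint h(M),\qquad\tr(\Lambda C)=\oint\tr[h(M)M].
\]
On the other hand, $B=0$ gives $\Omega=C-ACA^\top$. As $P-A^\top PA=\Lambda$, it follows that $\tr(P\Omega)=\tr(\Lambda C)$. Therefore $\oint\tr[h(M)(M-P)]=0$. Since also $\oint(M-P)=0$,
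\[
\oint\tr\big[(h(M)-h(P))(M-P)\big]=0 .
\]
Let $(m_i,a_i)$ and $(p_j,b_j)$ be orthonormal systems of eigenpairs of $M(\omega)$ and $P$. The integrand equals
\[
\sum_{i,j}\big(h(m_i)-h(p_j)\big)(m_i-p_j)\,|a_i^\He b_j|^2 .
\]
This is nonnegative, and vanishes only if $\sum_{i,j}(m_i-p_j)^2|a_i^\He b_j|^2=\|M-P\|_F^2$ vanishes. By continuity, $M(\omega)=P$ for every $\omega$.

\emph{Step 3: $A=0$.} By \eqref{eq:ev}, $v$ is now the stationary VAR with matrix $A$ and innovations $(I_d-P)^{-1}\xi_t$. Its covariance is $s^2\Sigma$, so
\[
(I_d-P)^{-2}=s^2(\Sigma-A\Sigma A^\top)=s^2I_d .
\]
Thus $P=(1-s^{-1})I_d$, and $\Lambda=L^\He PL=(1-s^{-1})K(\omega)$ for every $\omega$. So $K$ is constant. Its coefficient of $e^{-i\omega}$ is $-A$, and hence $A=0$.
\end{proof}

\subsection{White noise: proof of Theorem \ref{thm:known}(ii) and (iii)}
Let $A^*=0$, so that $\bx=\xi$ and $\Sigma=I_d$. For an arbitrary admissible $u$, write
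\[
C:=\E[u_0u_0^\top],\qquad C_1:=\E[u_1u_0^\top],\qquad G:=\E[u_0\xi_0^\top].
\]
The covariance constraint reads $C+G+G^\top=\sigma^2I_d$. We have
\[
\sigma^2\mathcal L(A)=\min_{u\text{ admissible}}\big\{\sigma^2\|A\|_F^2+\E\|u_1-Au_0\|_2^2\big\}.
\]
For fixed $u$, the expression in braces has the unique minimizer $A_u:=C_1(\sigma^2I_d+C)^{-1}$, with value
\[
J(u):=\tr C-\tr\big[C_1(\sigma^2I_d+C)^{-1}C_1^\top\big].
\]
Hence $\mathcal M=\{A_u:\ u\text{ minimizes }J\}$.

Let $c_1\ge\dots\ge c_d$ be the eigenvalues of $C$. By \eqref{eq:Cbounds}, $c_d\ge(s-1)^2$. Let $1\ge\gamma_1\ge\dots\ge\gamma_d$ be the singular values of $\Gamma:=C^{-1/2}C_1C^{-1/2}$, which are the canonical correlations between $u_0$ and $u_1$. Put
\[
g_i:=\frac{\sigma^2-c_i}2,\qquad\nu_i:=\sqrt{1-\gamma_i^2}.
\]
The next lemma says that a sequence which is strongly correlated with the current innovation cannot be very predictable. For $d=1$, it is the sharp discrete interpolation inequality of \cite{ILZ}.

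\begin{lemma}\label{lem:unc}
Every admissible $u$ satisfies $\sum_i\nu_i\ge\sum_ig_i^2/c_i$.
\end{lemma}
\begin{proof}
Take a singular value decomposition $\Gamma=\sum_i\gamma_ia_ib_i^\top$. The variables $\eta_i:=a_i^\top C^{-1/2}u_1$ and $\zeta_i:=b_i^\top C^{-1/2}u_0$ are unit vectors of $L^2$ with inner product $\gamma_i$. The operator $\zeta_i\otimes\zeta_i-\eta_i\otimes\eta_i$ therefore has eigenvalues $\pm\nu_i$, and no other nonzero ones. Let $\mathsf P$ be the orthogonal projection onto the closed span of the coordinates of $(\xi_k)_{k\le0}$. Then
\[
\|\mathsf P\zeta_i\|_{L^2}^2-\|\mathsf P\eta_i\|_{L^2}^2=\tr\big[\mathsf P(\zeta_i\otimes\zeta_i-\eta_i\otimes\eta_i)\big]\le\nu_i .
\]
By Parseval's identity and stationarity,
\[
\sum_i\|\mathsf P\zeta_i\|_{L^2}^2=\sum_{k\le0}\|C^{-1/2}\E[u_0\xi_k^\top]\|_F^2,\qquad
\sum_i\|\mathsf P\eta_i\|_{L^2}^2=\sum_{k\le-1}\|C^{-1/2}\E[u_0\xi_k^\top]\|_F^2 .
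\]
Subtracting gives $\sum_i\nu_i\ge\|C^{-1/2}G\|_F^2$. Finally, let $(p_i)$ be an orthonormal eigenbasis of $C$. The constraint gives $p_i^\top Gp_i=g_i$, and so
\[
\|C^{-1/2}G\|_F^2=\sum_i\frac{\|G^\top p_i\|_2^2}{c_i}\ge\sum_i\frac{g_i^2}{c_i}.\qedhere
\]
\end{proof}

Lemma~\ref{lem:unc} constrains only a sum over the coordinates. To rule out any gain from trading between them, we use the following scalar inequality, proved in Appendix~\ref{app:ineq}.

\begin{lemma}\label{lem:ineq}
There are $g_*\in(0,s-1]$ and $\kappa>0$ with the following properties, where $c_*:=\sigma^2-2g_*$.
\begin{enumerate}[label=(\alph*)]
\item For all $c\ge(s-1)^2$ and $\nu\in\R$, writing $g=(\sigma^2-c)/2$,
\begin{equation}\label{eq:ineq}
\frac{\sigma^2c+c^2\nu^2}{\sigma^2+c}-2\kappa\Big(\nu-\frac{g^2}c\Big)\ \ge\ F_*:=\frac{\sigma^2c_*+g_*^4}{\sigma^2+c_*},
\end{equation}
with equality only at $(c,\nu)=(c_*,g_*^2/c_*)$.
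\item The number $\alpha:=\sqrt{c_*^2-g_*^4}\,/(\sigma^2+c_*)$ is zero if $\sigma^2\le3$. If $\sigma^2>3$, it is the unique solution of \eqref{eq:alpha} in $(0,\frac12)$.
\end{enumerate}
\end{lemma}

\paragraph{Lower bound on $J$.}
For square matrices with decreasingly ordered singular values $\mathsf s_i(\cdot)$, Horn's inequality \cite[Section 3.3]{HJ} gives
\[
\|M_1M_2M_3\|_F^2\le\sum_i\mathsf s_i(M_1)^2\,\mathsf s_i(M_2)^2\,\mathsf s_i(M_3)^2 .
\]
We apply it to $C^{1/2}$, $\Gamma$ and $C^{1/2}(\sigma^2I_d+C)^{-1/2}$, whose product is $C_1(\sigma^2I_d+C)^{-1/2}$. Together with Lemmas~\ref{lem:ineq} and~\ref{lem:unc}, this yields
\[
J(u)\ge\sum_i\Big(c_i-\frac{\gamma_i^2c_i^2}{\sigma^2+c_i}\Big)=\sum_i\frac{\sigma^2c_i+c_i^2\nu_i^2}{\sigma^2+c_i}\ge dF_*+2\kappa\sum_i\Big(\nu_i-\frac{g_i^2}{c_i}\Big)\ge dF_* .
\]
If $J(u)=dF_*$, then $c_i=c_*$ and $\nu_i=g_*^2/c_*$ for every $i$. In that case $C=c_*I_d$, and all singular values of $C_1$ equal $\sqrt{c_*^2-g_*^4}$. Hence $A_u=\alpha Q$ for some orthogonal $Q$.

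\paragraph{The bound is attained.}
Fix an orthogonal $Q$. Since $c_*-g_*^2=s^2-(1+g_*)^2\ge0$, there is $r\in[0,1)$ with $c_*=g_*^2\frac{1+r^2}{1-r^2}$. With the convention $0^0=1$, let
\[
u_t:=g_*\sum_{k\in\mathbb Z}r^{|k|}Q^k\xi_{t-k}.
\]
Then $G=g_*I_d$ and $C=c_*I_d$, so $u$ is admissible. Also,
\[
C_1=g_*^2\,\frac{2r}{1-r^2}\,Q=\sqrt{c_*^2-g_*^4}\;Q .
\]
Thus $J(u)=dF_*$ and $A_u=\alpha Q$. We conclude that $\mathcal M=\{\alpha Q:Q^\top Q=I_d\}$, and Lemma~\ref{lem:ineq}(b) completes the proof of Theorem~\ref{thm:known}. \qed

\subsection{Proof of Theorem \ref{thm:unknown}}
The first column of $R_AU_\Pi$ does not depend on $A$, and is almost surely nonzero for every $\Pi$. So $\inf_A\Phi_T(A)>0$, and the MLE exists for $T>d$. Minimizing over $\tau$ and $\Pi$ shows that
\begin{equation}\label{eq:profile}
\check A\in\operatorname*{argmin}_A\big\{|R_AX|_T^2+d\log\Phi_T(A)\big\},\qquad\check\sigma^2=\Phi_T(\check A)/d .
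\end{equation}
We therefore need the zeros of $\Phi$.

\begin{lemma}\label{lem:zero}
The zero set of $\Phi$ is the compact set $\mathcal Z:=\{A:A\Sigma A^\top=\Sigma\}$.
\end{lemma}
\begin{proof}
If $A\in\mathcal Z$, take $u_0\sim\mathcal N(0,\sigma^2\Sigma)$ independent of $\xi$, and let $u_t=A^tu_0$. This sequence is admissible, so $\Phi(A)=0$.

Conversely, suppose that $\Phi(A)=0$. Then some admissible $u$ satisfies $u_t=Au_{t-1}$ for all $t$. Its covariance $C\succ0$ satisfies $C=ACA^\top$, so $Q:=C^{-1/2}AC^{1/2}$ is orthogonal. For $k\ge0$,
\[
C^{-1/2}\E[u_0\xi_{-k}^\top]=Q^kC^{-1/2}\E[u_0\xi_0^\top].
\]
These matrices all have the same Frobenius norm. By Bessel's inequality their norms are square summable, so they all vanish. Hence $u_0$ is uncorrelated with $\bx_0$. Admissibility now gives $C=\sigma^2\Sigma$, and so $A\in\mathcal Z$.
\end{proof}

Next we exclude large matrices. By \eqref{eq:lln}, \eqref{eq:max} and $\Sigma\succeq I_d$, uniformly over $\Pi$ and unit vectors $p$,
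\[
\frac{\|p^\top U_\Pi S\|_2}{\sqrt T}\ge\frac{\|p^\top W_\Pi\|_2-\|p^\top X\|_2}{\sqrt T}-o(1)\ge s-1-o(1).
\]
Applying this to each row of $A$ gives $\sqrt{\Phi_T(A)}\ge\frac{s-1}2\|A\|_F-O(1)$ for all $A$, once $T$ is large. Together with Theorem~\ref{thm:qap} and Lemma~\ref{lem:zero}, this shows that for every $\varepsilon>0$,
\[
\liminf_{T\to\infty}\ \inf\{\Phi_T(A):\dist(A,\mathcal Z)\ge\varepsilon\}>0 .
\]
So the objective in \eqref{eq:profile} stays bounded below away from $\mathcal Z$. At $I_d\in\mathcal Z$, it tends to $-\infty$. Hence $\dist(\check A,\mathcal Z)\to0$, and then $\Phi_T(\check A)\to0$ by locally uniform convergence. Every element of $\mathcal Z$ is similar to an orthogonal matrix, which gives the claim about the eigenvalues. \qed

\subsection{Proof of Theorem \ref{thm:LA}}
\paragraph{Part (i).}
Let $U=U_\Pi$ for the given estimator. We have
\[
|W_\Pi-X'|_T^2=|U|_T^2+\sigma^2|\tilde X|_T^2-2\langle U,X'-X\rangle_T .
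\]
Note that $(s-1)^2+\sigma^2=2s(s-1)$. By \eqref{eq:lln} and \eqref{eq:warm}, it suffices to show that $\langle\bar U,X'-X\rangle_T\to0$ in probability, where $\bar U:=U/|U|_T$.

Given $(X,\hX)$, the matrix $X'$ is distributed as $\hX\Pi'$, where $\Pi'$ has the posterior law
\[
\mu(\Pi')\propto\exp\Big(-\frac T{2\sigma^2}\big|R_{A^*}(\hX\Pi'-X)\big|_T^2\Big).
\]
We compare $\mu$ with the posterior for fresh noise. Let $\tilde Y$ be a copy of $\tilde X$, independent of everything else. Put $Y':=X+\sigma\tilde Y$, and let $Y^\#$ be an independent uniform shuffle of $Y'$. Let $Y$ be the reordering of $Y^\#$ closest to $\hX$. Applying Lemma~\ref{lem:rearr} with $z=s\bx$ to both samples gives $\varepsilon_T:=|Y-\hX|_T\to0$ almost surely.

Given $(X,\hX,Y^\#)$, the matrix $Y'$ is distributed as $Y\Pi'$ with $\Pi'\sim\mu'$, where $\mu'$ is defined like $\mu$ with $Y$ in place of $\hX$. The two exponents differ by $O(T\varepsilon_T)$, uniformly in $\Pi'$. Hence $\mu\le e^{o(T)}\mu'$ almost surely.

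Fix $\varepsilon>0$, and consider the sets
\[
\mathcal B:=\{\Pi':|\langle\bar U,\hX\Pi'-X\rangle_T|>2\varepsilon\},\qquad
\mathcal B':=\{\Pi':|\langle\bar U,Y\Pi'-X\rangle_T|>\varepsilon\}.
\]
Since $\bar U$ is independent of $\tilde Y$, the variable $\langle\bar U,Y'-X\rangle_T$ is centred Gaussian given $\bar U$. Its variance is at most $\sigma^2b^2/T$, where $b:=\sum_{k\ge0}\|(A^*)^k\|_2<\infty$. So $\E\mu'(\mathcal B')\le2e^{-cT}$ with $c=\varepsilon^2/(2\sigma^2b^2)$. By Markov's inequality, $\mu'(\mathcal B')\le e^{-cT/2}$ with probability tending to one.

When $\varepsilon_T\le\varepsilon$, we have $\mathcal B\subseteq\mathcal B'$. Therefore $\mu(\mathcal B)\to0$ in probability, and
\[
\mathbb P\big(|\langle\bar U,X'-X\rangle_T|>2\varepsilon\big)=\E\mu(\mathcal B)\to0 .
\]

\paragraph{Part (ii).}
The first claim is \eqref{eq:LAlimit}. For the second, let $N_1$ and $N_0$ be the two brackets in \eqref{eq:Aupdate}, divided by $T$. Then
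\[
\widehat A(\Pi)-A^*=(N_1-A^*N_0)N_0^{-1},
\]
and $N_0\succeq\frac12I_d$ for large $T$. Substituting $U_\Pi=(s-1)X+(W_\Pi-sX)$ and using \eqref{eq:lln}, we obtain a constant $b'$ such that, almost surely and uniformly in $\Pi$,
\begin{equation}\label{eq:Aclose}
\|\widehat A(\Pi)-A^*\|_F\le b'\,|W_\Pi-sX|_T+o(1).
\end{equation}
Hence $\widehat A(\LA)\to A^*$.

\paragraph{Part (iii).}
Since $\widehat A=\widehat A(\widehat\Pi)$, the claim for $\widehat\Pi$ follows from \eqref{eq:Aclose} and Theorem~\ref{thm:known}. For $\Pi=\ML(A^*)$, Theorem~\ref{thm:qap} and the ergodic theorem give $|W_\Pi-sX|_T^2\to\E\|v_0-s\bx_0\|_2^2$. If this limit were zero, we would have $u=(s-1)\bx$ and $e=(s-1)\xi$. Then $B=0$, contradicting Proposition~\ref{prop:B}. \qed

\section{An algorithm for the quadratic assignment problem}\label{sec:alg}
Theorem~\ref{thm:qap} reduces \eqref{eq:qap} to finding a reordering of $\hX$ close to $V$, which is a linear assignment problem. The filter that defines $V$ depends on $A^*$, but it can be estimated from $X$.

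\begin{algorithm}[h]
\caption{Filtering followed by linear assignment (\texttt{Filter-LA})}\label{alg}
\begin{algorithmic}[1]
\Require $X,\hX\in\R^{d\times T}$, noise level $\sigma$, a hyperbolic matrix $A$
\State Estimate $A^*$ by least squares on $X$ (use $0$ if the estimate is not stable).
\State Let $\widetilde\Lambda$ maximize $D_A$, with $f$ and $\Sigma$ computed from this estimate.
\State Extend $X$ by zeros, apply $(K_A-\widetilde\Lambda)^{-1}K_A$, and let $\widetilde V$ consist of columns $1,\dots,T$.
\State \Return a minimizer $\widetilde\Pi$ of $\|\hX\Pi-\widetilde V\|_F$ over $\mathcal P_T$.
\end{algorithmic}
\end{algorithm}

Line 2 is a concave program in $d(d+1)/2$ variables, and any vanishing error in its solution is enough. Line 3 is a convolution, and line 4 takes $O(T^3)$ operations.

\begin{proposition}
For every hyperbolic $A$, almost surely,
\[
|R_AU_{\widetilde\Pi}|_T^2-\Phi_T(A)\to0\qquad\text{and}\qquad|W_{\widetilde\Pi}-W_{\ML(A)}|_T\to0 .
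\]
\end{proposition}
\begin{proof}
The estimate in line 1 converges to $A^*$ by \eqref{eq:lln}. So the concave objectives in line 2 converge to $D_A$, locally uniformly on the open set $\mathcal D_A$. By Lemma~\ref{lem:dual}, $\widetilde\Lambda\to\Lambda_A$. The filter in line 3 then converges to that of \eqref{eq:filter} uniformly in $\omega$, and hence in operator norm on $\ell^2$. The limiting filter has exponentially decaying coefficients. By \eqref{eq:max}, applying it to the extension of $X$ instead of $\bx$ changes $V$ by $O(\sqrt{\log T})$ in Frobenius norm. Thus $|\widetilde V-V|_T\to0$. Lemma~\ref{lem:rearr} gives $|W_{\widetilde\Pi}-V|_T\to0$, and both claims follow from Theorem~\ref{thm:qap}.
\end{proof}

\begin{remark}[Convex relaxations]
The matrix $\Pi_0:=s^{-1}\LA+(1-s^{-1})T^{-1}\mathbf 1\mathbf 1^\top$ is doubly stochastic. The mean of the columns of $\hX$ tends to zero, so \eqref{eq:LAlimit} gives $|\hX\Pi_0-X|_T\to0$. Hence the relaxation of \eqref{eq:qap} to any convex set containing $\mathcal P_T$ has limiting value zero. This covers the three relaxations of \cite{AT}. The true limit $\Phi(A)$ is positive for every $A\notin\mathcal Z$.
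\end{remark}

\begin{remark}[Alternating minimization]
The bias appears after one round of exact alternating minimization started at the truth. Indeed, Theorem~\ref{thm:qap} and \eqref{eq:Aupdate} give
\[
\widehat A\big(\ML(A^*)\big)\to A^*+B(\sigma^2\Sigma+C)^{-1}\quad\text{almost surely},
\]
with $B$ and $C$ as defined before Proposition~\ref{prop:B}. This limit differs from $A^*$ whenever $A^*\ne0$.
\end{remark}

\section{Conclusion and open questions}
We solved the likelihood problem of the \textbf{CVAR} model asymptotically, at fixed noise and for all stable system matrices. The optimal reordering of the shuffled series is asymptotically a filtered copy of the reference series. For linear assignment the filter is a constant, and the dynamics are preserved. For the MLE the filter depends on the model being fitted. This makes the estimated system matrix inconsistent, except for white noise with known $\sigma^2\le3$. Three questions remain open.
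\begin{itemize}
\item \textbf{Vanishing noise.} For which sequences $\sigma_T\to0$ is $\widehat A$ consistent? Near $\sigma_T=T^{-1/d}$, the noise is comparable to the spacing of the points, and Lemma~\ref{lem:rearr} is too coarse.
\item \textbf{Growing dimension.} When $d$ is of order $\log T$, we no longer expect every admissible sequence to be approximated by a reordering. It would be interesting to know how the threshold $\sigma^2=3$ changes.
\item \textbf{Efficient use of the shuffled series.} One can sum the likelihood over permutations instead of maximizing it. We do not know how much the resulting estimator can improve on least squares from $X$ alone.
\end{itemize}

\appendix

\section{Proof of Lemma \ref{lem:dual}}\label{app:dual}
Write $K=K_A$. Since $A$ is hyperbolic, $K(\omega)\succ0$ for all $\omega$. So $\mathcal D_A$ is an open convex set containing $0$, and $KfK\succeq cI_d$ for some $c>0$. The identity
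\[
\Lambda(K-\Lambda)^{-1}\Lambda=K(K-\Lambda)^{-1}K-K-\Lambda,
\]
together with $\oint f=\Sigma$, gives
\begin{equation}\label{eq:D2}
D_A(\Lambda)=s^2\tr(\Lambda\Sigma)+\oint\tr(Kf)-\oint\tr\big[(K-\Lambda)^{-1}KfK\big].
\end{equation}
Let $R:=(K-\Lambda)^{-1}$. The second derivative of $D_A$ in a symmetric direction $E\neq0$ is
\[
-2\oint\tr[RERER\,KfK]<0 ,
\]
so $D_A$ is strictly concave.

We next show that $D_A$ tends to $-\infty$ at infinity and at the boundary of $\mathcal D_A$. On $\mathcal D_A$, we have $\Lambda\preceq bI_d$ with $b:=\|K(0)\|_2$. Since $\Sigma\succeq I_d$,
\[
\tr(\Lambda\Sigma)\le b\tr\Sigma-\|bI_d-\Lambda\|_2 .
\]
The last integral in \eqref{eq:D2} is nonnegative, so $D_A(\Lambda)\to-\infty$ as $\|\Lambda\|_2\to\infty$.

Now let $\Lambda_n\to\Lambda_0\in\partial\mathcal D_A$. There are $\omega_0$ and a unit vector $p\in\mathbb C^d$ such that the nonnegative trigonometric polynomial $\varphi(\omega):=p^\He(K(\omega)-\Lambda_0)p$ vanishes at $\omega_0$. Then $\varphi(\omega)=O((\omega-\omega_0)^2)$, so $\oint1/\varphi=\infty$. Moreover,
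\[
\tr\big[(K-\Lambda_n)^{-1}KfK\big]\ge\frac c{p^\He(K-\Lambda_n)p}.
\]
Fatou's lemma therefore gives $D_A(\Lambda_n)\to-\infty$.

It follows that $D_A$ has a unique maximizer, at which its gradient vanishes. By \eqref{eq:D2}, this gradient is the real symmetric matrix $s^2\Sigma-\oint RKfKR$. Since $RKfKR$ is the spectral density of $v$, we obtain $\Cov(v_0)=s^2\Sigma$. \qed

\section{Proof of Lemma \ref{lem:ineq}}\label{app:ineq}
We use three equivalent variables: $c\ge(s-1)^2$, $g=(\sigma^2-c)/2\le s-1$, and $z=\sigma^2/c\in(0,z_0]$, where $z_0:=\frac{s+1}{s-1}$. Note that $z$ is increasing in $g$.

\paragraph{Choice of $g_*$ and $\kappa$.}
Let
\[
F:=\frac{\sigma^2c+g^4}{\sigma^2+c}=\sigma^2-\frac{\sigma^4-g^4}{2(\sigma^2-g)} .
\]
Then
\[
\frac{dF}{dg}=-\frac{q(g)}{2(\sigma^2-g)^2},\qquad q(g):=3g^4-4\sigma^2g^3+\sigma^4 .
\]
Since $q'(g)=12g^2(g-\sigma^2)$, the function $q$ is strictly decreasing on $g\le s-1$. Also,
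\[
q(s-1)=4s^2(s-1)^2(2-s),\qquad q(1)=(\sigma^2-1)(\sigma^2-3).
\]
If $\sigma^2\le3$, that is, $s\le2$, take $g_*:=s-1$, so that $q(g_*)\ge0$. If $\sigma^2>3$, let $g_*$ be the unique root of $q$ in $(1,s-1)$. In both cases put
\[
\kappa:=\frac{c_*g_*^2}{\sigma^2+c_*},\qquad\theta:=\frac\kappa{\sigma^2},\qquad z_*:=\frac{\sigma^2}{c_*}.
\]

\paragraph{A bound on $\theta$.}
We claim that
\begin{equation}\label{eq:theta}
\theta^2(1+z_0)^3<1 .
\end{equation}
If $\sigma^2\le3$, then $g_*^2=c_*$ and $z_*=z_0\ge3$. So $\theta=\frac1{z_0(1+z_0)}$, and the left-hand side of \eqref{eq:theta} is $(1+z_0)/z_0^2\le\frac49$.

If $\sigma^2>3$, then $z_0<3$. Put $\beta:=g_*/\sigma^2$, so that $0<\beta<\frac1{s+1}<\frac13$. The equation $q(g_*)=0$ reads
\begin{equation}\label{eq:beta}
g_*^2\beta(4-3\beta)=1 ,
\end{equation}
and hence $g_*^2\beta<\frac13$. Using $0<1-2\beta\le(1-\beta)^2$, we get
\[
\theta^2=g_*^2\beta^2\frac{(1-2\beta)^2}{4(1-\beta)^2}\le\frac{\beta(1-\beta)^2}{12}\le\frac1{81}.
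\]
So the left-hand side of \eqref{eq:theta} is at most $\frac{64}{81}$.

\paragraph{Proof of (a).}
For fixed $c$, the left-hand side of \eqref{eq:ineq} has the unique minimizer $\nu=\kappa(\sigma^2+c)/c^2$. Its minimum is
\[
H:=\frac{\sigma^2c}{\sigma^2+c}-\kappa^2\frac{\sigma^2+c}{c^2}+\frac{2\kappa g^2}c
=F-\frac1{\sigma^2+c}\Big(g^2-\kappa\frac{\sigma^2+c}c\Big)^2 .
\]
The last bracket vanishes at $c_*$. So, as functions of $z$, $H$ and $F$ have the same value $F_*$ and the same derivative at $z_*$. This derivative is zero if $\sigma^2>3$. If $\sigma^2\le3$, it is nonpositive, and $z_*$ is the right endpoint $z_0$.

In the variable $z$,
\[
\frac{H}{\sigma^2}=\frac1{1+z}-\theta^2(z^2+z)+\frac\kappa2\Big(z+\frac1z-2\Big),\qquad
\frac{H''}{\sigma^2}=\frac2{(1+z)^3}-2\theta^2+\frac\kappa{z^3}.
\]
By \eqref{eq:theta}, $H$ is strictly convex on $(0,z_0]$. In both cases, $z_*$ is therefore its unique minimizer. The corresponding value of $\nu$ is $\kappa(\sigma^2+c_*)/c_*^2=g_*^2/c_*$.

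\paragraph{Proof of (b).}
If $\sigma^2\le3$, then $c_*=g_*^2$ and $\alpha=0$. If $\sigma^2>3$, then \eqref{eq:beta} gives $g_*^4/\sigma^4=\beta/(4-3\beta)$, and so
\[
\alpha^2=\frac{(1-2\beta)^2-\beta/(4-3\beta)}{4(1-\beta)^2}=\frac{1-3\beta}{4-3\beta}\in\Big(0,\frac14\Big).
\]
Solving for $\beta$ gives $3\beta=\frac{1-4\alpha^2}{1-\alpha^2}$ and $4-3\beta=\frac3{1-\alpha^2}$. Equation \eqref{eq:beta} can be written as $\sigma^4\beta^3(4-3\beta)=1$, and substituting these two expressions yields \eqref{eq:alpha}. The logarithmic derivative of the right-hand side of \eqref{eq:alpha} with respect to $\alpha^2$ is $\frac6{1-4\alpha^2}-\frac2{1-\alpha^2}>0$, so the solution is unique. \qed

\section{Proof of Proposition \ref{prop:scalar}}\label{app:scalar}
Let $a\in\mathcal M$, and let $u$ attain $\Phi(a)$. Put $C:=\E u_0^2$ and $r:=\E[u_1u_0]/C\in[-1,1]$. With $u$ held fixed, $a$ minimizes $(a-a^*)^2\Sigma+\sigma^{-2}\E(u_1-au_0)^2$. Hence
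\begin{equation}\label{eq:pool}
a=(1-w)a^*+wr,\qquad w:=\frac C{C+\sigma^2\Sigma}\in(0,1).
\end{equation}
In particular $|a|<1$, so Theorem~\ref{thm:qap} gives $u=\lambda(K_a-\lambda)^{-1}\bx$ with $\lambda=\Lambda_a$. We have $\lambda>0$, since otherwise $0<K_a/(K_a-\lambda)\le1$ and $\E v_0^2\le\Sigma$. Thus $\E[u_0\bx_0]>0$. It follows that $C=\sigma^2\Sigma-2\E[u_0\bx_0]<\sigma^2\Sigma$, and so $w<\frac12$. By \eqref{eq:pool}, $a<(1+a^*)/2$.

Suppose that $a<0$. We have $K_a(\omega)=K_{|a|}(\pi-\omega)$, so $\mathcal D_a=\mathcal D_{|a|}$. For every $\lambda'$ in this set, both $f$ and $(K_{|a|}-\lambda')^{-1}$ are increasing functions of $\cos\omega$. Pairing $\omega$ with $\pi-\omega$ and using the rearrangement inequality gives $D_{|a|}(\lambda')\le D_a(\lambda')$. Hence $\Phi(|a|)\le\Phi(a)$ and $\mathcal L(|a|)<\mathcal L(a)$, a contradiction.

So $a\ge0$, and the spectral density of $u$ is $f$ times a nondecreasing function of $\cos\omega$. Chebyshev's association inequality for the probability measure $f\,d\omega/(2\pi\Sigma)$ gives
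\[
r\ge\Sigma^{-1}\oint f\cos\omega=a^* .
\]
By \eqref{eq:pool}, $a\ge a^*$. Equality is excluded by Theorem~\ref{thm:known}(i). \qed

\end{document}
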